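\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sattn}{\overline{\operatorname{attn}}}
\newcommand{\supp}{\operatorname{supp}}

\title{When Is Softmax Attention Lossless?\\ Analytic Features Identify Distributions, Smooth Features Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer turns a distribution of tokens into a function of the query. Without normalization, this representation is known to be lossless for every continuous feature map with no zeros. With softmax normalization, the known results concern linear features. We ask which nonlinear feature maps keep softmax attention lossless on a compact domain.

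The feature map must be injective, and we show that whether this suffices depends on its analyticity. Every real-analytic embedding is lossless, as is every ReLU layer whose active units span the input space at each point. In contrast, every smooth feature map, with any number of channels, has arbitrarily small smooth perturbations under which two almost mutually singular distributions give exactly the same output at every query. This includes diffeomorphisms arbitrarily close to the identity. The positive result is proved with entire functions and the negative one by convex integration. In distribution regression, the first kind of feature map gives a universal encoder, while the second leaves an error that no number of queries or samples can remove.
\end{abstract}

\section{Introduction}

The attention layer of a Transformer \citep{vaswani} can be viewed as an operator on probability measures \citep{vuckovic,furuya,baptista}. \citet{liuzhou} base a theory of distribution regression on the operator
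\[
\operatorname{attn}(\mu)=\int_\Omega k(x,\cdot)f(x)\,d\mu(x),
\]
where $\Omega\subset\R^d$ is compact, $k$ is a universal kernel and $f$ is a continuous, possibly nonlinear, feature map with no zeros. Their Theorem 1 states that this operator is injective. This is the reason why the attention layer can be frozen and all learning left to the layers after it.

Softmax attention divides this integral by $\int k(x,\cdot)\,d\mu(x)$. In their Section 4.1, Liu and Zhou show that the quotient can be computed from unnormalized operators. They do not consider the converse: \emph{does the quotient alone still determine $\mu$?} The denominator is never observed, so the problem is nonlinear and universality of the kernel does not settle it.

For $f(x)=x$ and the exponential or Gaussian kernel, the answer is classical, because the quotient is the logarithmic gradient of a Laplace transform. This fact appears as the determination of an exponential family by its mean function \citep{sampson}, as the determination of a prior by its posterior mean \citep[Corollary 3]{dytso}, and as the separation lemma behind the universality of Transformers on measures \citep[Lemma 1]{furuya}. \citet{leechun} recently proved the corresponding statement for Laplace and Mat\'ern kernels, again for $f(x)=x$. On the negative side, a dimension count shows that a single query loses information \citep{joshi}, but this says nothing about the whole function of the query. We know of no earlier result for general nonlinear features, where the logarithmic gradient identity is unavailable.

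This paper makes the following contributions.
\begin{itemize}
\item We prove that softmax attention is lossless whenever $f$ is a real-analytic embedding. The distributions are arbitrary, and the theorem also covers a natural class of ReLU layers.
\item We prove that analyticity cannot be replaced by smoothness. Lossy feature maps are dense in $C^\infty$ for all input and feature dimensions, and the distributions they confuse can have total variation distance arbitrarily close to $1$.
\item We deduce that, among smooth embeddings, both the feature maps giving universal encoders and those giving an irreducible regression error are dense.
\end{itemize}

The two main theorems parallel Holmgren's uniqueness theorem for analytic differential equations and the smooth counterexamples of \citet{plis}. That analogy suggested the dichotomy, although neither result is used. Our construction follows the idea of \citet{nash} and \citet{dls} of cancelling an error by the quadratic interaction of fast waves.

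Section 2 gives the definitions and Section 3 states the results. Section 4 discusses the hypotheses and the questions that remain. Section 5 contains the proofs, and the Appendix states the classical facts that they use.

\section{Motivation and Definitions}

\subsection{Normalized attention operator}

Let $\Omega\subset\R^d$ be compact, and let $P(\Omega)$ be the set of Borel probability measures on $\Omega$ with the weak topology. For a compactly supported finite measure $\eta$, signed or vector-valued, write $L_\eta(t)=\int e^{\langle t,x\rangle}d\eta(x)$.

\begin{definition}
For a continuous feature map $f:\Omega\to\R^m$, the normalized attention operator is
\[
\sattn_f(\mu)(t)=\frac{\int_\Omega e^{\langle t,x\rangle}f(x)\,d\mu(x)}{\int_\Omega e^{\langle t,x\rangle}\,d\mu(x)}=\frac{L_{f\mu}(t)}{L_\mu(t)},\qquad \mu\in P(\Omega),\ t\in\R^d.
\]
We call $f$ \emph{lossless} if $\sattn_f$ is injective on $P(\Omega)$, and \emph{lossy} otherwise.
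\end{definition}

The output is analytic in $t$, so it is determined by the queries in any nonempty open set. The Gaussian kernel $e^{-|x-t|^2/\alpha^2}$ has the same lossless maps: it only rescales $t$ and reweights $\mu$ by $e^{-|x|^2/\alpha^2}$, and normalized reweighting is a bijection of $P(\Omega)$.

Clearing denominators shows that $\sattn_f(\mu)=\sattn_f(\nu)$ if and only if
\begin{equation}\label{eq:conv}
(f\mu)*\nu=\mu*(f\nu).
\end{equation}
For independent $X\sim\mu$ and $Y\sim\nu$, this says that $\mathbb E[f(X)-f(Y)\mid X+Y]=0$.

\begin{remark}\label{rem:finite}
Since $\sattn_f(\delta_x)\equiv f(x)$, a lossless map is injective. For finitely supported measures, injectivity is also sufficient. Suppose that two such measures $\mu,\nu$ have the same output, and choose $\theta$ so that $\langle\theta,\cdot\rangle$ takes distinct values on their atoms. For a nonzero linear combination $\eta$ of $\mu$ and $\nu$, the ratio $L_{f\eta}(T\theta)/L_\eta(T\theta)$ tends, as $T\to\infty$, to the value of $f$ at the top atom of $\eta$. This ratio equals $\sattn_f(\mu)(T\theta)$, so all such $\eta$ have the same top atom. The combination that cancels this atom must therefore vanish, and $\mu=\nu$.
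\end{remark}

Remark \ref{rem:finite} suggests that every injective feature map should be lossless. Theorem \ref{thm:smooth} below shows that this is false even for diffeomorphisms.

\subsection{Feature maps and network structure}

\begin{definition}\label{def:readout}
A continuous map $f:\Omega\to\R^m$ has \emph{analytic readouts} if, for each $x_0\in\Omega$, there are a matrix $\Lambda$ and a real-analytic map $G$ on a neighborhood of $x_0$ in $\R^d$ such that
\begin{itemize}
\item[(a)] $G=\Lambda f$ at the points of $\Omega$ near $x_0$;
\item[(b)] $DG(x_0)$ has rank $d$;
\item[(c)] $\Lambda f(x)\ne\Lambda f(x_0)$ for all $x\in\Omega\setminus\{x_0\}$.
\end{itemize}
\end{definition}

\begin{example}
Call a differentiable map an \emph{embedding} if it is injective on $\Omega$ and its Jacobian has rank $d$ there. An embedding that is analytic near $\Omega$ has analytic readouts, with $\Lambda=I$. This covers every embedding computed by a network with tanh, softplus, GELU or SiLU activations.

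Next let $f(x)=(\sigma(\langle a_j,x\rangle+b_j))_{j\le m}$, where $\sigma$ is the ReLU. Suppose that for each $x_0\in\Omega$ the vectors $a_j$ with $\langle a_j,x_0\rangle+b_j>0$ span $\R^d$. Then $f$ has analytic readouts, with $\Lambda$ selecting these coordinates.
\end{example}

The next definition is the normalized version of the encoder of \citet{liuzhou}.

\begin{definition}
Fix $f$ and a nonempty open set $O\subset\R^d$. A \emph{softmax encoder} is a functional
\[
\mu\longmapsto c^T\sigma\big(A[\sattn_f(\mu)]_{\mathbf T}+b\big)+b_0,
\]
where $\mathbf T\subset O$ is finite, $[\cdot]_{\mathbf T}$ lists the values at the queries in $\mathbf T$, and $A,b,c,b_0$ are parameters of any width.
\end{definition}

\section{Main Results}

\subsection{Analytic features are lossless}

\begin{theorem}\label{thm:analytic}
Let $\Omega\subset\R^d$ be compact. Every feature map with analytic readouts is lossless. In particular, a real-analytic map whose Jacobian has rank $d$ on $\Omega$ is lossless if and only if it is injective on $\Omega$.
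\end{theorem}

In Bayesian terms, the posterior mean of $f(X)$ under Gaussian noise determines a compactly supported prior, for every analytic embedding $f$.

\subsection{Smooth features can be lossy}

\begin{theorem}\label{thm:smooth}
Let $d,m\ge1$, and let $\Omega\subset\R^d$ contain a nondegenerate line segment. For every $f_0\in C^\infty(\R^d,\R^m)$, $r\in\mathbb N$ and $0<\epsilon<1$, there are $f\in C^\infty(\R^d,\R^m)$ and $\mu_+,\mu_-\in P(\Omega)$ such that
\[
\|f-f_0\|_{C^r}<\epsilon,\qquad \sup_{U\text{ Borel}}|\mu_+(U)-\mu_-(U)|>1-\epsilon,\qquad \sattn_f(\mu_+)=\sattn_f(\mu_-)\ \text{ on }\R^d.
\]
The measures $\mu_\pm$ are carried by the segment and have $C^\infty$ densities on it.
\end{theorem}

For $d=m=1$ and $f_0(x)=x$, we obtain a lossy diffeomorphism arbitrarily close to the identity. Taking products with the identity and with a common smooth density in the other coordinates gives lossy diffeomorphisms of $\R^d$. The confused distributions then have smooth compactly supported densities on $\R^d$.

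\subsection{Distribution regression with softmax encoders}

As in \citet{liuzhou}, the risk of a functional $\varphi$ under a distribution $\rho$ on $P(\Omega)\times\R$ is $\mathcal E(\varphi)=\int(\varphi(\mu)-y)^2d\rho$, and $\varphi_\rho$ is the regression function.

\begin{corollary}\label{cor}
\textup{(i)} If $f$ is lossless, softmax encoders are dense in $C(P(\Omega))$.

\textup{(ii)} If $f$ is lossy, there is a distribution $\rho$ with labels $\pm1$ such that $\varphi_\rho(\mu)=\int p\,d\mu$ for a polynomial $p$, $\mathcal E(\varphi_\rho)=0$, and every functional of $\sattn_f(\mu)$ has risk at least $1$.

\textup{(iii)} Let $\Omega=[-1,1]^d$ and $m\ge d$. Among smooth embeddings $\Omega\to\R^m$, with the $C^\infty$ topology, case \textup{(i)} holds on a dense $G_\delta$ set and case \textup{(ii)} holds on a dense set.
\end{corollary}

\section{Conclusion and Discussion}

Normalization changes what a feature map must satisfy. Without it, one nonvanishing continuous channel is enough. With it, the features must separate tokens, and no nonempty condition that is open in the $C^\infty$ topology guarantees losslessness on a cube, however many channels there are. Analytic embeddings are nevertheless lossless, so the frozen attention layer of \citet{liuzhou} remains universal under softmax for such features.

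\subsection{Compactness of the domain}

Theorem \ref{thm:analytic} fails on unbounded domains. Let $f(x)=e^x$, let $\mu$ be the standard Gaussian measure and let $d\nu=(1+\sin2\pi x)\,d\mu$. The output for $\mu$ is $L_\mu(t+1)/L_\mu(t)$, and $L_\nu/L_\mu$ has period $1$, so the two outputs agree. This is the familiar moment indeterminacy of the lognormal law \citep{heyde}. Theorem \ref{thm:smooth} has a different cause, since compactly supported measures are determined by their moments.

\subsection{ReLU networks and remaining questions}

The proof of Theorem \ref{thm:analytic} uses condition (a) only on one side of a hyperplane through $x_0$. On an interval, one-sided analyticity is therefore enough, and every injective ReLU network of any depth is lossless. We do not know whether this holds for $d\ge2$, or whether the rank condition can be dropped for injective analytic maps. The inverse of a lossless operator is continuous by compactness, but our proof gives no modulus of continuity and hence no learning rate.

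\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:analytic}}

The plan is that of Remark \ref{rem:finite}: all nonzero combinations of $\mu$ and $\nu$ have the same convex hull of support, while one combination vanishes near an exposed point. Both steps have to deal with cancellation in the transforms of signed measures.

Let $h_K(t)=\max_{x\in K}\langle t,x\rangle$ and $h_\eta=h_{\supp\eta}$, and let $B_\delta$ be the closed ball of radius $\delta$ about $0$. Fix a unit vector $\theta$. A \emph{$\theta$-sequence} is a sequence $t_n\in\R^d$ with $|t_n|\to\infty$ and $t_n/|t_n|\to\theta$. A function is \emph{negligible} if, for some $c>0$, its modulus is at most $e^{-c|t|}$ for all large $t$ in some open cone containing $\theta$.

We say that $\theta$ \emph{exposes} $x_0$ in a compact set $K$ if $x_0$ is the unique maximizer of $\langle\theta,\cdot\rangle$ on $K$. Almost every $\theta$ exposes some point, because $h_K$ is differentiable almost everywhere. If $\theta$ exposes $0$, then
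\begin{equation}\label{eq:h}
0\le h_K(T\theta+z)=o(|z|)\qquad\text{as }|z|/T\to0,\ T>0.
\end{equation}
Indeed, a maximizer $x_*$ tends to $0$, and $\langle T\theta+z,x_*\rangle\le|z||x_*|$. In this situation we use three facts repeatedly.
\begin{itemize}
\item The transform of a finite measure on $K\setminus B_\delta$ is negligible.
\item A negligible function times the transform of a finite measure on $K$ is negligible, by \eqref{eq:h}.
\item If $\mu\ge0$ and $0\in\supp\mu$, then $L_\mu(t)\ge\mu(B_s)e^{-s|t|}$ with $\mu(B_s)>0$ for every $s>0$.
\end{itemize}
Translating $\Omega$ multiplies all transforms by the same factor, so we may always move an exposed point to $0$. In particular, if $\theta$ exposes $x_\mu$ in $\supp\mu$, then $\sattn_f(\mu)(t_n)\to f(x_\mu)$ along every $\theta$-sequence.

The first lemma is a form of the local support theorem for the Radon transform \citep[cf.][]{strichartz}.

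\begin{lemma}\label{lem:support}
If $\eta\ne0$ is a compactly supported signed measure and $L_\eta$ is negligible, then $h_\eta(\theta)<0$.
\end{lemma}

\begin{proof}
There is $c>0$ such that, for all $\theta'\in\R^d$ near $\theta$, the function $e^{cz}L_\eta(z\theta')$ is bounded on the positive real axis. It has exponential type and is bounded on the imaginary axis. By the Phragm\'en--Lindel\"of theorem it is bounded for $\operatorname{Re}z\ge0$. By the Paley--Wiener theorem, the image of $\eta$ under $\langle\theta',\cdot\rangle$ is supported in $(-\infty,-c]$.

Thus $\int\psi(\langle\theta',x\rangle)\,d\eta=0$ for every smooth $\psi$ vanishing on $(-\infty,-c]$. Differentiation in $\theta'$ gives $\int x^\alpha\psi^{(|\alpha|)}(\langle\theta,x\rangle)\,d\eta=0$. Every such $\psi$ is the $|\alpha|$-th derivative of another one. So all moments of $\psi(\langle\theta,\cdot\rangle)\eta$ vanish, and $h_\eta(\theta)\le-c$.
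\end{proof}

The next lemma selects queries at which cancellation is harmless.

\begin{lemma}\label{lem:select}
Suppose that $\theta$ exposes $0$ in $K$. Let $\pi$ be a finite real or vector-valued measure on $K\cap B_\delta$ whose transform $P=L_\pi$ is not negligible. Then there is a $\theta$-sequence $t_n$ with $\log|P(t_n)|=o(|t_n|)$ and
\[
|P(t_n+z\omega)|\le|P(t_n)|\,e^{8\delta|z|}\qquad\text{for all }z\in\mathbb C\text{ and all unit }\omega\in\R^d.
\]
\end{lemma}

\begin{proof}
By assumption and \eqref{eq:h}, there is a $\theta$-sequence $s_n$ with $\log|P(s_n)|=o(|s_n|)$. Choose $N=N_n=o(|s_n|)$ such that
\[
1+\big|\log|P(s_n)|\big|+\big|s_n-|s_n|\theta\big|=o(N).
\]
On the real ball $|t-s_n|\le2N/\delta$, \eqref{eq:h} gives $\log L_{|\pi|}(t)\le o(N)$. Let $t_n$ maximize $\log|P(t)|-\delta^2|t-s_n|^2/N$ on this ball. Comparison with $t=s_n$ shows that $\log|P(t_n)|=o(N)$ and $|t_n-s_n|=o(N)$. Hence $t_n$ is a $\theta$-sequence, and $y_n=2\delta^2(t_n-s_n)/N$ tends to $0$. Put
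\[
F(z)=e^{-z\langle y_n,\omega\rangle/\delta}\,P(t_n+z\omega/\delta)/|P(t_n)|.
\]
For large $n$, uniformly in $\omega$, maximality gives $|F(z)|\le e^{z^2/N}$ for $z\in[-N,N]$. The bound on $L_{|\pi|}(t_n)$ gives $|F(z)|\le e^{N+2|z|}$ on $\mathbb C$. In particular, $|F(z)|\le e^{3|z|}$ for $|z|\ge N$.

On the upper or lower half of the disc $|z|\le N$, the subharmonic function $\log|F(z)e^{-z^2/N}|$ is at most $0$ on the diameter and at most $4N$ on the arc. The harmonic measure of the arc at $z$ is at most $\frac4\pi\arctan(|z|/N)$. Thus $\log|F(z)|\le(1+16/\pi)|z|\le7|z|$ in the disc. Since $|y_n|\le\delta$ for large $n$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $G$ be analytic near $0$, let $G_k$ be its Taylor polynomial of degree $k-1$, and let $C_1>0$. There is a constant $C$ such that the following holds for all small $\delta$. If $\tau$ is a signed measure on $B_\delta$ and $|\int\langle\omega,x\rangle^jd\tau|\le D(C_1\delta)^j$ for all $j\ge k$ and all unit $\omega$, then $|\int(G-G_k)\,d\tau|\le CD\delta^k$.
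\end{lemma}

\begin{proof}
Polarization of a symmetric $j$-linear form costs a factor of at most $j^j/j!\le e^j$. So $|\int x^\alpha d\tau|\le D(eC_1\delta)^{|\alpha|}$ for $|\alpha|\ge k$. Now integrate the Taylor series term by term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Suppose that $\sattn_f(\mu)=\sattn_f(\nu)$. Every linear combination $\eta$ of $\mu$ and $\nu$ satisfies
\begin{equation}\label{eq:eigen}
L_{f\eta}=\sattn_f(\mu)\,L_\eta .
\end{equation}
A subscript $\delta$ on a measure denotes restriction to $B_\delta$.

\medskip
\textbf{Step 1.} \emph{Every nonzero combination $\eta$ has $h_\eta=h_\mu$.}

Let $\theta$ expose a point in $\supp\eta$, which we move to $0$, and a point $x_\mu$ in $\supp\mu$. Take $\Lambda$ and $G$ from Definition \ref{def:readout} at $0$, and fix a small $\delta$. By Lemma \ref{lem:support}, $L_\eta$ is not negligible, so neither is $L_{\eta_\delta}$. Apply Lemma \ref{lem:select} to $\eta_\delta$, and put $\tau_n=e^{\langle t_n,x\rangle}\eta_\delta/L_{\eta_\delta}(t_n)$.

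The measure $\tau_n$ has mass $1$. Cauchy's estimate on the circle of radius $j/\delta$ gives $|\int\langle\omega,x\rangle^jd\tau_n|\le(e^8\delta)^j$. By Lemma \ref{lem:taylor}, $|\int G\,d\tau_n-G(0)|\le C\delta$, with $C$ independent of $n$ and $\delta$. The part of $\eta$ outside $B_\delta$ contributes negligible terms, while $|L_{\eta_\delta}(t_n)|=e^{o(|t_n|)}$. So \eqref{eq:eigen} gives
\[
\Lambda\,\sattn_f(\mu)(t_n)=\int G\,d\tau_n+o(1).
\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain $\Lambda f(x_\mu)=\Lambda f(0)$. By (c), $x_\mu=0$. Thus $h_\eta(\theta)=h_\mu(\theta)$ for almost every $\theta$, and by continuity for all $\theta$.

\medskip
In particular $h_\nu=h_\mu$. From now on, let $\theta$ expose $0$ in $K=\supp\mu\cup\supp\nu$. Then $0$ belongs to both supports. Write $u=L_\mu$ and $v=L_\nu$.

\medskip
\textbf{Step 2.} \emph{The function $P=u\nabla v-v\nabla u$ is negligible.}

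Suppose not. Take $\Lambda$ and $G$ at $0$, and fix a small $\delta$. Define $u_\delta,v_\delta,P_\delta$ in the same way from $\mu_\delta,\nu_\delta$. Then $P-P_\delta$ is negligible, and $P_\delta$ is the transform of a measure on $(K+K)\cap B_{2\delta}$. Since $\theta$ exposes $0$ in $K+K$, Lemma \ref{lem:select} applies to $P_\delta$ with radius $2\delta$ and gives a sequence $t_n$.

Let $\mu^{(n)},\nu^{(n)}$ be the probability measures proportional to $e^{\langle t_n,x\rangle}\mu_\delta$ and $e^{\langle t_n,x\rangle}\nu_\delta$. Put
\[
\tau_n=\frac{u_\delta(t_n)v_\delta(t_n)}{|P_\delta(t_n)|}\,\big(\nu^{(n)}-\mu^{(n)}\big).
\]
Since $uL_{f\nu}=vL_{f\mu}$, the function $u_\delta L_{G\nu_\delta}-v_\delta L_{G\mu_\delta}$ is negligible. Therefore
\begin{equation}\label{eq:three}
\int d\tau_n=0,\qquad\Big|\int x\,d\tau_n\Big|=1,\qquad\int G\,d\tau_n\to0 .
\end{equation}

We now bound the higher moments of $\tau_n$, with absolute constants. For a unit vector $\omega$, let $U(z)=L_{\mu^{(n)}}(z\omega)$ and $Y(z)=L_{\tau_n}(z\omega)$. Then $U(0)=1$, $Y(0)=0$, $|U(z)|\le e^{\delta|z|}$, and
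\[
|UY'-U'Y|(z)\le|P_\delta(t_n+z\omega)|/|P_\delta(t_n)|\le e^{16\delta|z|}.
\]
For each $s>0$, Lemma \ref{lem:minmod} in the Appendix gives a circle about $0$, of radius in $[s,2s]$, on which $|U|\ge e^{-C\delta s}$. On this circle $|(Y/U)'|\le e^{C\delta s}$. So there is a number $c_s$ with $|Y-c_sU|\le Cse^{C\delta s}$ on the circle, and by the maximum principle also inside it. Evaluation at $0$ gives the same bound for $|c_s|$. Hence $|Y(z)|\le Cse^{C\delta s}$ for $|z|\le s$. Cauchy's estimate with $s=j/\delta$ yields
\[
\Big|\int\langle\omega,x\rangle^jd\tau_n\Big|\le\delta^{-1}(C_1\delta)^j\qquad(j\ge2)
\]
for an absolute constant $C_1$.

By Lemma \ref{lem:taylor} with $k=2$, we have $|\int G\,d\tau_n-DG(0)\int x\,d\tau_n|\le C_G\delta$, where $C_G$ depends only on $G$. By (b), the least singular value of $DG(0)$ exceeds $C_G\delta$ when $\delta$ is small. This contradicts \eqref{eq:three}.

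\medskip
\textbf{Step 3.} By Step 2 and the lower bound on $u$, the gradient $\nabla(v/u)=P/u^2$ is negligible. Hence $v/u$ converges exponentially fast along the rays of a convex cone around $\theta$, uniformly in the ray. The limit $c$ is the same on all these rays, because the values on two rays at radius $T$ differ by $O(Te^{-c'T})$ for some $c'>0$. Thus $L_{\nu-c\mu}=u\,(v/u-c)$ is negligible.

If $\nu-c\mu$ were nonzero, Lemma \ref{lem:support} would give $h_{\nu-c\mu}(\theta)<0=h_\mu(\theta)$, contrary to Step 1. So $\nu=c\mu$, and comparing masses gives $\nu=\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

We work on the real line and identify measures with their densities. Given a fixed measure $W$ and functions $\alpha,\Psi:\R\to\R$ and $\beta:\R\to\R^m$, put
\begin{equation}\label{eq:ansatz}
\mu=W*\alpha,\quad M=W*\beta,\quad\eta=\Psi*\alpha,\quad S=\Psi*\beta,\qquad E=\mu S-\eta M.
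\end{equation}
The identity $M*\eta=\mu*S$ holds automatically. If the pointwise error $E$ vanishes, then $f=M/\mu$ also satisfies $S=f\eta$, and \eqref{eq:conv} holds for the pair $\mu+\eta$, $\mu-\eta$. We remove $E$ by an iteration.

\medskip
\textbf{Step 1.} \emph{Reduction and the base point.}

Parametrize the segment as $x_0+y\omega$ with $|\omega|=1$. Approximate $y\mapsto f_0(x_0+y\omega)$ in $C^r$, on a neighborhood of the parameter interval, by a polynomial map $p$. After adding a small multiple of $(y,\dots,y^m)$, we may assume that $\det(p',\dots,p^{(m)})\not\equiv0$. By continuity of divided differences, there is a subinterval $I$ in which any $m+1$ distinct points have affinely independent images under $p$.

It suffices to construct the measures on $I$, together with a feature map $f$ on $\R$ such that $f-p$ is smooth, supported in $I$ and arbitrarily small in $C^r$. The required map on $\R^d$ is then $f_0(x)+\zeta(y)\big(f(y)-f_0(x_0+y\omega)\big)$, where $y=\langle x-x_0,\omega\rangle$ and $\zeta$ is a fixed cutoff equal to $1$ on the parameter interval.

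Let $k=\deg p$. For $B\ge10m$, set $\ell=B+km$ and
\[
W=\sum_{0<|j|\le m}\delta_j,\qquad\gamma(x)=e^{-(B-x)^{-2}-(B+x)^{-2}}\mathbf 1_{|x|<B},\qquad\alpha_0=W^{*k}*\gamma,\qquad\mu_0=W*\alpha_0.
\]
The support of $\mu_0$ is $[-\ell-m,\ell+m]$. Keeping a single translate of $\gamma$ shows that, for $0<g\le1$,
\begin{equation}\label{eq:lower}
\mu_0(x)\ge e^{-8/g^2}\qquad\text{if }|x|\le\ell+m-g/2.
\end{equation}
Fix $B$ so large that $[-\ell+2,\ell-2]$ carries a fraction at least $1-\epsilon/4$ of the mass of $\mu_0$. Equation \eqref{eq:conv} is invariant under affine changes of variable, so we may assume that $I=[-\ell-m,\ell+m]$.

Let $\mathcal G$ be the class of compactly supported Gevrey functions of order $3/2$ (Lemma \ref{lem:gevrey}). It contains $\gamma$. Multiplication by $x$ obeys the Leibniz rule for convolution. So, for $j\le k$, each term in the expansion of $x^j(W^{*(k+1)}*\gamma)$ retains a factor $W$. Hence
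\[
M_0:=p\mu_0=W*\beta_0
\]
for some $\beta_0\in\mathcal G^m$ supported in $[-\ell,\ell]$.

Let $X=[-\ell-\frac12,\ell+\frac12]$. We also fix the following objects.
\begin{itemize}
\item A cutoff $\chi_0\in\mathcal G$ with $0\le\chi_0\le1$, equal to $1$ on $[-\ell+2,\ell-2]$ and supported in $[-\ell+1,\ell-1]$.
\item Functions $\chi_1,\dots,\chi_Q\in\mathcal G$ with sum $1$ on $X$, each supported in an interval of length $1/8$.
\item A real trigonometric polynomial $\Theta$ of degree $K\ge2$ and mean zero, with $|\Theta|\le1-\epsilon/4$ and with the mean of $|\Theta|$ at least $1-\epsilon/2$. A rescaled Fej\'er mean of $\operatorname{sign}\cos x$ will do.
\item An even probability density $\phi\in\mathcal G$ on $[-1,1]$ with $\hat\phi\ge0$. We write $\phi_h=h^{-1}\phi(\cdot/h)$.
\end{itemize}
From now on, constants depend only on these fixed data.

\medskip
\textbf{Step 2.} \emph{Norms and a filter.}

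For $R\ge1$, let
\[
w_R(\xi)=e^{|\xi/R|^{1/2}},\qquad\|u\|_R=\frac1{2\pi}\int|\hat u(\xi)|\,w_R(\xi)\,d\xi,
\]
with a sum over the entries for vectors and matrices. This norm is translation invariant, submultiplicative, nonincreasing in $R$ and finite on $\mathcal G$. It satisfies
\begin{equation}\label{eq:deriv}
\|u^{(j)}\|_\infty\le(2j)!\,R^j\|u\|_R .
\end{equation}
Given a large $N$ and $R\ge N$, put
\[
q=e^{-N},\qquad g=N^{-1/4},\qquad\lambda=RN^6.
\]
A \emph{wave of size $D$} is a function $s=\sum_{0<|j|\le K}u_je^{ij\lambda x}$ with $\sum_j\|u_j\|_R\le D$. It satisfies $\|s\|_\lambda\le CD$. Its translates are waves of size $D$, and $us$ is a wave of size $D\|u\|_R$.

\begin{lemma}\label{lem:filter}
For large $N$ and all $R\ge N$, there is a real smooth function $H$, supported in $[-g,g]$, with $|\hat H|w_\lambda\le CN^2$ and the following properties. For every $u$, every wave $s$ of size $D$, and every $\Psi$ with $|\hat\Psi|w_R\le q^{-10}$,
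\[
\|H*u\|_\lambda\le q^{40}\|u\|_R,\qquad\|H*s-s\|_\lambda+\|\Psi*s\|_\lambda\le q^{40}D.
\]
\end{lemma}

\begin{proof}
Let $h=1/(RN^3)$ and $n=\lceil N^2\rceil$. Define
\[
H_0=\delta_0-(\delta_0-\phi_h)^{*n},\qquad H(x)=H_0(x)\sum_{0<|j|\le K}e^{ij\lambda x}.
\]
These are smooth real functions supported in $[-nh,nh]\subset[-g,g]$. We have
\[
0\le\hat H_0(\xi)\le\min\{1,n\hat\phi(h\xi)\},\qquad\hat\phi(y)\le Ce^{-2|y|^{1/2}},\qquad1-\hat H_0(\xi)\le2^{-n}\ \text{ for }|\xi|\le1/h,
\]
where the last bound uses $1-\hat\phi(y)\le y^2/2$. Since $h\lambda=N^3$, it follows that $|\hat H|\le2K$ and $|\hat H|w_\lambda\le CN^2$. It also follows that, for $|\xi|\le1/h$ and $0<|j|\le K$,
\[
|\hat H(\xi)|+|\hat H(\xi+j\lambda)-1|\le CN^2e^{-N^{3/2}},\qquad|\hat\Psi(\xi+j\lambda)|\le q^{-10}e^{-N^3/2}.
\]
For $|j|\le K$ we have $w_\lambda(\xi+j\lambda)\le Cw_R(\xi)^{1/2}$, and $w_R(\xi)\ge e^{N^{3/2}}$ when $|\xi|\ge1/h$. So every finite measure $Z$ satisfies
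\[
\|Z*(ue^{ij\lambda x})\|_\lambda\le C\Big(\sup_{|\xi|\le1/h}|\hat Z(\xi+j\lambda)|+e^{-N^{3/2}/2}\sup|\hat Z|\Big)\|u\|_R.
\]
Apply this to $Z=H$ with $j=0$, and to $Z=H-\delta_0$ and $Z=\Psi$ with $j\ne0$. The lemma follows because $e^{-N^{3/2}/2}$ is eventually smaller than any fixed power of $q$.
\end{proof}

\textbf{Step 3.} \emph{An approximate solution.}

Take $N=R=N_0$ large, with the corresponding $q_0$, $\lambda_0$ and $H$. Let $a^{\rm in}(x)=\chi_0(x)\Theta(\lambda_0x)$, which is a wave of bounded size, and set
\[
\alpha=\alpha_0+q_0^9\mu_0a^{\rm in},\qquad\beta=\beta_0+q_0^9M_0a^{\rm in},\qquad\Psi=q_0^{-9}H.
\]
By Lemma \ref{lem:filter}, in the norm $\|\cdot\|_{\lambda_0}$,
\begin{equation}\label{eq:initial}
\mu=\mu_0+O(q_0^9),\quad M=M_0+O(q_0^9),\quad\eta=\mu_0a^{\rm in}+O(q_0^{30}),\quad S=M_0a^{\rm in}+O(q_0^{30}).
\end{equation}
Hence $\|E\|_{\lambda_0}\le q_0^8$. Also $\|\eta\|_{\lambda_0}+\|S\|_{\lambda_0}\le C_0-1$ for a constant $C_0$ independent of $N_0$.

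\medskip
\textbf{Step 4.} \emph{Removing one piece of the error.}

For $c_*\in[\frac14,\frac13]$ and $0<|j|\le m$, put
\[
b_j=j-c_*,\qquad D_j(x)=M(x)\mu(x+b_j)-\mu(x)M(x+b_j).
\]
Let $\mathbf D$ be the matrix with columns $D_1,\dots,D_m$. When $(\mu,M)=(\mu_0,M_0)$, these columns are $\mu_0(x)\mu_0(x+b_j)\big(p(x)-p(x+b_j)\big)$. By the choice of $I$, the resulting matrix $\mathbf D^0$ is invertible on a neighborhood of $X_-=[-\ell-\frac12,1]$, uniformly in $c_*$.

By Lemma \ref{lem:gevrey}, $(\mathbf D^0)^{-1}$ agrees on $X_-$ with a matrix function $\mathbf Z$ whose norm $\|\mathbf Z\|_R$ is bounded uniformly in $c_*$ and $R\ge1$. The same holds for $1/\mu_0$ on $X$. The Neumann series $\sum_n(-\mathbf Z(\mathbf D-\mathbf D^0))^n\mathbf Z$ and its scalar analogue then give a constant $\delta_*>0$ with the following property:
\begin{equation}\label{eq:inverse}
\begin{gathered}
\text{if }\|\alpha-\alpha_0\|_R+\|\beta-\beta_0\|_R\le\delta_*,\text{ then }\mathbf D^{-1}\text{ on }X_-\text{ and }1/\mu\text{ on }X\\
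\text{are restrictions of functions with }\|\cdot\|_R\le C.
\end{gathered}
\end{equation}

For $R\ge N$ and $c\in[\frac14,\frac13]$, call a real triple $(\alpha,\beta,\Psi)$ \emph{$(N,R,c)$-admissible} if $\alpha$ and $\beta$ are supported in $[-\ell,\ell]$, $\Psi$ is supported in $[-c,c]$, and
\[
\|\alpha-\alpha_0\|_R+\|\beta-\beta_0\|_R\le\delta_*,\qquad\|\eta\|_R+\|S\|_R\le C_0,\qquad|\hat\Psi|w_R\le q^{-10}.
\]
Then $\eta$, $S$ and $E$ are supported in $[-\ell-c,\ell+c]\subset X$. Let $C_1$ bound $\|\chi_i\|_R$ for all $i$ and all $R\ge1$.

\begin{lemma}\label{lem:step}
Let $N$ be large, and let $(\alpha,\beta,\Psi)$ be $(N,R,c)$-admissible with $c+2g\le\frac13$. Let $F:\R\to\R^m$ satisfy $\|F\|_R\le C_1q^8$ and be supported in a closed interval $J\subset[-\ell-c,\ell+c]$ of length at most $1/8$. Then there is a real triple $(\alpha',\beta',\Psi')$ such that
\begin{itemize}
\item[(i)] $\alpha'-\alpha$ and $\beta'-\beta$ are supported in $[-\ell+g/2,\ell-g/2]$, and $\Psi'$ is supported in $[-c-2g,c+2g]$;
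\item[(ii)] $\|\alpha'-\alpha\|_\lambda+\|\beta'-\beta\|_\lambda\le CNq^7$, \ $\|\eta'-\eta\|_\lambda+\|S'-S\|_\lambda\le CNq$, \ and \ $|\hat\Psi'-\hat\Psi|w_\lambda\le CN^2q^{-6}$;
\item[(iii)] $\|E'-(E-F)\|_\lambda\le CNq^{13}$.
\end{itemize}
\end{lemma}

\begin{proof}
The reflection $x\mapsto-x$ preserves $W$, $\mu_0$ and the properties of $p$ used above, and we take $\delta_*$ small enough for both orientations. So we may assume that $J\subset[-\ell-c,\frac12]$. Put $c_*=c+g$ and $\kappa=q^6$.

For real waves $s$ (scalar) and $v$ (vector) of size $CNq$, to be chosen below, define
\[
\alpha'=\alpha+\kappa s(\cdot-c_*),\qquad\beta'=\beta+\kappa v(\cdot-c_*),\qquad\Psi'=\Psi+\kappa^{-1}H(\cdot+c_*).
\]
With $Vs=\sum_{0<|j|\le m}s(\cdot+b_j)$, we have $\mu'=\mu+\kappa Vs$ and $M'=M+\kappa Vv$. Moreover,
\[
\eta'-\eta-s=\kappa(\Psi*s)(\cdot-c_*)+\kappa^{-1}(H*\alpha)(\cdot+c_*)+(H*s-s).
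\]
By Lemma \ref{lem:filter}, this is $O(q^{30})$ in $\|\cdot\|_\lambda$. The same holds for $S'-S-v$. This proves (ii) and shows that
\[
E'=(\mu+\kappa Vs)(S+v)-(\eta+s)(M+\kappa Vv)+O(q^{30}).
\]
We take $s=\mu a$ and $v=Ma+v_1$, for waves $a$ and $v_1$. Expanding the products gives
\begin{equation}\label{eq:expand}
E'-E=\mu v_1+\kappa\mathcal L+\kappa\mathcal Q+\kappa\big(v_1Vs-(\eta+s)Vv_1\big)+O(q^{30}),
\end{equation}
where
\[
\mathcal L=S\,V(\mu a)-\eta\,V(Ma),\qquad\mathcal Q(x)=\sum_{0<|j|\le m}a(x)a(x+b_j)D_j(x).
\]

\emph{Choice of $a$.} Let $\chi=\mathbf 1_{J+[-g/4,g/4]}*\phi_{g/4}$. This function equals $1$ on $J$ and is supported in $J'=J+[-g/2,g/2]$. Since $R\ge4/g$, it satisfies $\|\chi\|_R\le C/g\le N$. Define functions $a_j$, supported in $J$, by
\[
(a_1,\dots,a_m)^T=-2q^{-7}\mathbf D^{-1}F.
\]
By \eqref{eq:inverse}, $\|a_j\|_R\le Cq$. Therefore
\[
a(x)=q\chi(x)\cos\lambda x+\sum_{j=1}^ma_j(x-b_j)\cos\lambda(x-b_j)
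\]
is a wave of size $CNq$.

The interval $J'$ has length less than $1/4$, while $c_*$ and $2c_*$ have distance at least $1/4$ from $\mathbb Z$. So the intervals $J'$, $J'+n-c_*$ and $J'+n-2c_*$, for $n\in\mathbb Z$, are pairwise disjoint. If $x\in J'+b_i$, every point $x+b_j$ lies in an interval of the third kind, where $a$ vanishes. If $x\in J'$, then $a(x)=q\chi(x)\cos\lambda x$, and $a(x+b_j)$ equals $a_j(x)\cos\lambda x$ for $j>0$ and $0$ for $j<0$. At all other points $a(x)=0$. Hence, exactly,
\[
\kappa\mathcal Q=q^7\cos^2(\lambda x)\sum_{j=1}^ma_jD_j=-F-F\cos2\lambda x.
\]

\emph{Choice of $v_1$.} Put $v_1=(F\cos2\lambda x-\kappa\mathcal L)/\mu$. The numerator is supported in $X$, so by \eqref{eq:inverse} $v_1$ is a wave of size $CNq^7$. In particular $s$ and $v$ have size $CNq$, as required. The first three terms on the right of \eqref{eq:expand} now add up to $-F$, and the remaining terms have norm at most $C\kappa Nq^7=CNq^{13}$. This proves (iii).

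Finally, $a$ is supported in $[-\ell-c-g/2,m+1]$, and $v_1$ is supported in $[-\ell-c,2m+2]$. After translation by $c_*$, both supports lie in $[-\ell+g/2,2m+3]$. Since $\ell\ge10m$ and $H$ is supported in $[-g,g]$, (i) follows.
\end{proof}

\textbf{Step 5.} \emph{Iteration.}

Let $N_n=(3/2)^nN_0$, $q_n=e^{-N_n}$ and $g_n=N_n^{-1/4}$. Stage $n$ starts from an $(N_n,R,c)$-admissible triple with $\|E\|_R\le q_n^8$. Step 3 provides such a triple for $n=0$, with $R=\lambda_0$ and $c=1/4$.

At the start of the stage, split the error as $E=\sum_{i=1}^QF_i$ with $F_i=\chi_iE$. Apply Lemma \ref{lem:step} with $N=N_n$ to $F_1,\dots,F_Q$ in turn, each time replacing $R$ by $RN_n^6$ and $c$ by $c+2g_n$. The hypotheses on the remaining $F_i$ persist, because the norms decrease in $R$. At the end of the stage,
\[
\|E\|_R\le CQN_nq_n^{13}\le q_n^{12}=q_{n+1}^8 .
\]
Admissibility holds throughout if $N_0$ is large. Indeed, $\sum_ng_n$ and $\sum_nN_nq_n$ tend to $0$ as $N_0\to\infty$, which controls $c$ and the norms of $\alpha-\alpha_0$, $\beta-\beta_0$, $\eta$ and $S$. During stage $n$ we also have
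\[
|\hat\Psi|w_R\le CN_0^2q_0^{-9}+CQ\sum_{i\le n}N_i^2q_i^{-6}\le q_n^{-10},\qquad N_n\le R\le N_0^7\prod_{i\le n}N_i^{6Q}\le e^{C(\log N_n)^2}.
\]

\textbf{Step 6.} \emph{The limit.}

By \eqref{eq:deriv} and Lemma \ref{lem:step}(ii), the functions $\mu,M,\eta,S$ converge in every $C^j$. We use the same letters for their limits. These satisfy
\[
\mu S=\eta M,\qquad M*\eta=\mu*S,
\]
and $\eta$ and $S$ are supported in $X$. Convergence of $\Psi$ is not needed.

It remains to divide by $\mu$, including near the ends of $I$. By Lemma \ref{lem:step}(i), the increments of $\mu$ and $M$ in stage $n$ are supported in $|x|\le\ell+m-g_n/2$. By \eqref{eq:lower}, $\mu_0\ge e^{-8N_n^{1/2}}$ there. So these increments, divided by $\mu_0$, have $C^j$ norm at most
\[
C_jN_n\exp\big(C_j(\log N_n)^2+C_jN_n^{1/2}-7N_n\big).
\]
The bound with $n=0$ also covers the increment of Step 3. For each $j$, these bounds are summable, and their sum tends to $0$ as $N_0\to\infty$. Therefore
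\[
\mu=\mu_0(1+\psi_0),\qquad M=\mu_0(p+\psi_1),
\]
where $\psi_0$ and $\psi_1$ are smooth on $\R$, supported in $I$, and arbitrarily small in $C^r$.

Define $f=(p+\psi_1)/(1+\psi_0)$. Then $f-p$ is smooth, supported in $I$ and arbitrarily small in $C^r$, and $M=f\mu$. Since $\mu>0$ on $X$, we also have $S=f\eta$. Hence $(f\mu)*\eta=\mu*(f\eta)$.

By \eqref{eq:initial} and Lemma \ref{lem:step}(ii), $\eta=\chi_0\mu_0\Theta(\lambda_0\,\cdot)+o(1)$ uniformly as $N_0\to\infty$. Since $|\Theta|\le1-\epsilon/4$ and $\mu_0$ is bounded below on $X$, the functions $\mu\pm\eta$ are nonnegative for large $N_0$. Let $\mu_\pm$ be their normalizations. They satisfy \eqref{eq:conv}, so $\sattn_f(\mu_+)=\sattn_f(\mu_-)$.

As $N_0\to\infty$, averaging over the fast variable gives $\int\eta\to0$ and
\[
\frac12\int|\mu_+-\mu_-|\longrightarrow\frac{\int\chi_0\mu_0}{\int\mu_0}\cdot\frac1{2\pi}\int_0^{2\pi}|\Theta|\ \ge\ \Big(1-\frac\epsilon4\Big)\Big(1-\frac\epsilon2\Big)>1-\epsilon.
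\]
A sufficiently large $N_0$ gives all the assertions of Theorem \ref{thm:smooth}.\qed

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
(i) The coordinates of $\mu\mapsto\sattn_f(\mu)(t)$, for $t\in O$, are continuous and separate the points of the compact space $P(\Omega)$. By the Stone--Weierstrass theorem, polynomials in finitely many of them are dense in $C(P(\Omega))$. Shallow ReLU networks approximate each such polynomial uniformly on compact sets \citep{leshno}.

(ii) Let $\mu_+\ne\mu_-$ have the same output. Polynomials separate measures on $\Omega$, so there is a polynomial $p$ with $\int p\,d\mu_\pm=\pm1$. Let $\rho$ be uniform on $(\mu_+,1)$ and $(\mu_-,-1)$. A functional of the output takes the same value $z$ at both inputs, so its risk is $1+z^2$.

(iii) Embeddings of the cube form an open set, and polynomial maps are dense. Density of both classes therefore follows from Theorems \ref{thm:analytic} and \ref{thm:smooth}. Fix a metric for the weak topology, and let $\mathcal F_n$ be the set of maps that give the same output on two measures at distance at least $1/n$. By compactness of $P(\Omega)$ and \eqref{eq:conv}, $\mathcal F_n$ is closed under uniform limits. The lossless maps form the complement of $\bigcup_n\mathcal F_n$.
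\end{proof}

\section*{Appendix}

\begin{lemma}[Minimum modulus]\label{lem:minmod}
There is an absolute constant $C$ with the following property. If $U$ is entire, $U(0)=1$ and $|U(z)|\le e^{\delta|z|}$, then for every $s>0$ there is a circle about $0$, of radius in $[s,2s]$, on which $|U|\ge e^{-C\delta s}$.
\end{lemma}

\begin{proof}
\citet[Chapter I, Theorem 11]{levin} states the following. If $U$ is holomorphic on $|z|\le2eR$, $U(0)=1$ and $0<a\le3e/2$, then
\[
\log|U(z)|\ge-\Big(2+\log\frac{3e}{2a}\Big)\log\max_{|w|=2eR}|U(w)|
\]
for $|z|\le R$ outside a family of discs whose radii sum to at most $4aR$. Take $R=2s$ and $a=1/32$. The diameters of the discs sum to at most $s/2$, so some circle of radius in $[s,2s]$ avoids them.
\end{proof}

\begin{lemma}[Gevrey functions; see {\citealp[Chapter 1]{rodino}}]\label{lem:gevrey}
A function is Gevrey of order $3/2$ if $|u^{(j)}|\le C^{j+1}(j!)^{3/2}$ for all $j$, locally uniformly. This class contains the polynomials, the function $e^{-1/x^2}\mathbf 1_{x>0}$, cutoff functions and partitions of unity. It is closed under sums, products and reciprocals of functions bounded away from zero, with constants depending only on the given constants and the lower bound. A compactly supported member satisfies $|\hat u(\xi)|\le C'e^{-c'|\xi|^{2/3}}$, where $C',c'>0$ depend only on $C$ and the support.
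\end{lemma}

\end{document}
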